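\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\logit}{logit}

\title{Uniform Characterization of Bias in Post-Bandit Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample means computed from bandit data are biased. Wang, Chen and Lu recently found the leading term of this bias for the index $x+f_t/\sqrt n$ on a fixed $\nu$-sub-Gaussian instance, assuming that $\beta=\liminf f_t^2/(2\nu^2\log t)$ exceeds $1$. We prove a bias formula that is uniform over the arm gaps, has an explicit error term, and holds for all $\beta>1/2$. The threshold $1/2$ is sharp. The formula needs no stability hypothesis and applies to a class of indices that includes \texttt{KL-UCB}. It settles their conjecture on nearly tied arms and gives a bias correction computable from the data. Under \texttt{UCB} with Gaussian rewards we also determine the bias of a uniquely optimal arm, whose order was previously only bounded from above. With logarithmic exploration it is asymptotically a sum of two explicit terms, and the dominant term changes at $\beta=2$ for the sample mean and at $\beta=3/2$ for the $Z$-statistic.
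\end{abstract}

\section{Introduction}

Data collected by a learning algorithm are often reused to estimate the quantities that the algorithm was learning. With a fixed sample size the sample mean is unbiased. A bandit algorithm, however, samples an arm less after poor rewards, so unlucky averages persist while lucky ones are diluted. The result is a downward bias \citep{nie,shin}.

The sharpest description of this bias is due to \citet{wcl}. For an index algorithm that satisfies certain moment conditions on its pull counts, their Theorem~1 states that the $Z$-statistic of arm $a$ obeys
\begin{equation}\label{eq:wcl}
\Gamma_{a,T}\,\E[Z_{a,T}]\longrightarrow-\Bigl(1-\frac{\one\{a\in\mathcal O\}}{|\mathcal O|}\Bigr)\sigma_a ,
\end{equation}
with a companion formula for the sample mean. Here $\mathcal O$ is the set of optimal arms and $\Gamma_{a,T}$ is their effective exploration rate. Their Theorem~2 verifies the moment conditions for the index $x+f_t/\sqrt n$ when $\beta>1$.

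This leaves three cases open. First, the limit in \eqref{eq:wcl} jumps when a tie is broken, so it does not describe arms whose means are close. Second, the tunings that attain the lower bound of \citet{lr} have $\beta=1$ and are excluded. Third, for a uniquely optimal arm the limit is zero, so the order of the bias is not identified. We therefore ask:

\medskip
\emph{Is there one bias formula that is valid for all gaps? How little exploration does it need? What is the bias of the best arm?}

\subsection{Contributions}

\emph{A uniform formula.} Theorem~\ref{thm:main} shows that, uniformly over instances,
\[
\Gamma_{a,T}\,\E[Z_{a,T}]=-(1-\pi_{a,T})\sigma_a+O(e_T),
\]
and likewise for the sample mean. The weights $\pi_{a,T}$ and the rate $e_T\to0$ are explicit. Under \texttt{UCB}, $\pi_{a,T}$ is proportional to the $3/2$ power of the arm's fluid sample size. The hypotheses concern only the rewards and the index function. The theorem contains Theorem~2 of \citet{wcl}, proves the conjecture in their Remark~2, and covers \texttt{KL-UCB}. It also yields a correction that does not require knowing $\mathcal O$.

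\emph{The exact exploration threshold.} The formula holds for every $\beta>1/2$. Its sample-mean part fails at each $0<\beta\le1/2$, already for two standard normal arms (Proposition~\ref{prop:sharp}).

\emph{The uniquely optimal arm.} For \texttt{UCB} with Gaussian rewards, Theorem~\ref{thm:gauss} makes the error relative to $1-\pi_{a,T}$, up to a polynomially small term. Theorem~\ref{thm:unique} identifies that term for logarithmic exploration and equal variances. This gives an asymptotic equivalent for the bias of the best arm.

\subsection{Other related work}

Deterministic approximations to the pull counts of \texttt{UCB} were developed by \citet{kz} and \citet{hkz}. For two arms, \citet{cl} linearized the index equations to obtain a joint central limit theorem for counts and sample means. From it they conjectured the bias in each gap regime. \citet{fg} showed that optimized algorithms underplay the best arm with polynomially small probability. Events of this kind produce our thresholds. In sequential analysis, \citet{cw} derived bias approximations by differentiating a likelihood-ratio identity and justified them by very weak expansions. Lemma~\ref{lem:shift} uses the same differentiation.

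Several ingredients come from \citet{wcl}: centering by Wald's identity, controlling the counts by comparing indices at well-chosen times, and the invariance of \texttt{UCB} under a common shift of the rewards, which they use for a distributional expansion. The weights $\pi_{a,T}$ also occur inside their proof. The main difference is that they evaluate reward sums at deterministic counts, whereas we expand the counts in the reward sums actually observed. These sums are orthogonal martingales, so their covariances are known exactly. After truncation no moment bound on the counts is needed, which is what permits $\beta\le1$.

\subsection{Notation}

We write $[K]=\{1,\dots,K\}$, $\E[\zeta;A]=\E[\zeta\one_A]$, and $\phi$ for the standard normal density. The relation $u\asymp v$ means that $u/v$ lies between two positive constants, and $u\sim v$ means $u/v\to1$. Positive constants $c,C$ may change from line to line. All estimates are for sufficiently large $T$.

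\section{The MAB model}

Fix $K\ge2$, a closed interval $\X\subseteq\mathbb R$ with interior $\X^\circ$, a compact interval $J\subset\X^\circ$, and numbers $\nu\ge\underline\sigma>0$. Arm $a\in[K]$ has i.i.d.\ rewards $X_{a,1},X_{a,2},\dots$ in $\X$, independent across arms, with mean $\mu_a\in J$ and variance $\sigma_a^2\ge\underline\sigma^2$. The rewards are $\nu$-sub-Gaussian:
\[
\E e^{z(X_{a,1}-\mu_a)}\le e^{\nu^2z^2/2},\qquad z\in\mathbb R .
\]
Put $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. No lower bound on the gaps is assumed.

Let $S_a(k)=\sum_{l\le k}(X_{a,l}-\mu_a)$ and $\bar X_a(k)=\mu_a+S_a(k)/k$. Let $A_t$ be the arm pulled in round $t$ and $N_a(t)$ the number of pulls of arm $a$ through round $t$. The $k$th pull of arm $a$ reveals $X_{a,k}$. We study
\[
\Bias_{a,T}=\E\bigl[\bar X_a(N_a(T))\bigr]-\mu_a
\qquad\text{and the mean of}\qquad
Z_{a,T}=\frac{S_a(N_a(T))}{\sigma_a\sqrt{N_a(T)}} .
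\]

\section{Index Algorithms}

\begin{definition}[Divergence index]
Given $D:\X\times\X^\circ\to\mathbb R$ and an exploration function $f_t$, set
\[
I_t(x,n)=\sup\{\ell\in\X^\circ:\sqrt n\,D(x,\ell)\le f_t\},\qquad \sup\varnothing=\inf\X .
\]
After one initial pull of each arm, round $t$ selects an arm maximizing $I_t(\bar X_a(N_a(t-1)),N_a(t-1))$. Ties are resolved by a fixed order of the arms.
\end{definition}

Taking $\X=\mathbb R$ and $D(x,\ell)=\ell-x$ gives the index $x+f_t/\sqrt n$, called \texttt{UCB}-f. The \texttt{KL-UCB} algorithm of \citet{gc} has $\X=[0,1]$ and
\[
D(x,\ell)=\operatorname{sign}(\ell-x)\sqrt{2\,\kl(x,\ell)},\qquad f_t^2=2(\log t+\alpha\log\log t),
\]
where $\kl$ is the Bernoulli relative entropy and $\alpha\ge0$ is fixed.

\subsection{Fluid approximation and allocation weights}

\begin{definition}[Fluid quantities]\label{def:fluid}
The fluid level $\lambda_T>\mu^\star$ and the fluid counts $n_{a,T}$ solve
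\[
\sqrt{n_{a,T}}\,D(\mu_a,\lambda_T)=f_T\quad(a\in[K]),\qquad \sum_an_{a,T}=T .
\]
With $p_a=-\partial_xD(\mu_a,\lambda_T)$ and $w_a=\partial_\ell D(\mu_a,\lambda_T)$, define
\[
\Gamma_{a,T}=\frac{f_T}{p_a},\qquad
\pi_{a,T}=\frac{w_an_{a,T}^{3/2}}{\sum_bw_bn_{b,T}^{3/2}} .
\]
\end{definition}

Existence and uniqueness are checked in Section~\ref{sec:prelim}. Implicit differentiation shows that $\Gamma_{a,T}$ equals $-2n^{3/2}\partial_nI_T/\partial_xI_T$ at $(\mu_a,n_{a,T})$, which is the effective exploration rate of \citet{wcl}. The weight $\pi_{a,T}$ is the share of a marginal increase in the budget that goes to arm $a$ when $f_T$ is held fixed. For \texttt{UCB}-f we have $p_a=w_a=1$.

\section{Main Results}

\subsection{Conditions}

\begin{condition}[Smoothness]\label{c:smooth}
The function $D$ is continuous. On $\X^\circ\times\X^\circ$ it is twice continuously differentiable, with $D(x,x)=0$ and $\partial_xD<0$. For every compact $J'\subset\X^\circ$, the derivative $\partial_\ell D$ exists on $\X\times J'$ and lies between two positive constants there.
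\end{condition}

\begin{condition}[Calibration]\label{c:cal}
For all $a$ and all $x\in\X$, $D(x,\mu_a)^2\le2\nu^2\psi_a^*(x)$, where $\psi_a^*(x)=\sup_z\{zx-\log\E e^{zX_{a,1}}\}$.
\end{condition}

\begin{condition}[Exploration]\label{c:expl}
There are $t_0$ and $\theta\in(0,1)$ such that, for $t\ge t_0$, $f_t$ is positive and nondecreasing and $f_t^2/t^\theta$ is nonincreasing. Moreover,
\[
\beta:=\liminf_{t\to\infty}\frac{f_t^2}{2\nu^2\log t}\in(1/2,\infty].
\]
\end{condition}

For \texttt{UCB}-f the first two conditions always hold, since sub-Gaussianity gives $\psi_a^*(x)\ge(x-\mu_a)^2/(2\nu^2)$. Assumption~1 of \citet{wcl} requires $f_t$ to be eventually nondecreasing, $\limsup tf_t'/f_t<1/2$ and $\beta>1$. It therefore implies Condition~\ref{c:expl}.

For \texttt{KL-UCB} all three conditions hold with $\nu=\beta=1$. Indeed, with $v_u=x+u(\ell-x)$,
\[
\kl(x,\ell)=(\ell-x)^2\int_0^1\frac{u\,du}{v_u(1-v_u)} ,
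\]
so in the interior $D$ is $\ell-x$ times a smooth positive function. Off the diagonal,
\[
\partial_xD=\frac{\logit x-\logit\ell}{D},\qquad \partial_\ell D=\frac{\ell-x}{\ell(1-\ell)D}.
\]
The bounds on $\partial_\ell D$ follow from $2(\ell-x)^2\le\kl(x,\ell)\le(\ell-x)^2/\{\ell(1-\ell)\}$. Finally, every reward in $[0,1]$ satisfies $\E e^{zX_{a,1}}\le1-\mu_a+\mu_ae^z$, and hence $\psi_a^*(x)\ge\kl(x,\mu_a)$.

\subsection{A uniform bias formula}

Fix any $\gamma\in(1/2,\beta)$ and put
\[
e_T=\frac{\log f_T}{f_T}+f_T^{1-2\gamma}\longrightarrow0 .
\]
If $\beta>1$, the choice $\gamma=1$ gives $e_T\asymp f_T^{-1}\log f_T$. Except in statements about a fixed instance, all constants, including the threshold on $T$, depend only on $K,J,\nu,\underline\sigma,D,(f_t)$ and $\gamma$. The instance may therefore vary with $T$.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c:smooth}--\ref{c:expl}, uniformly over instances and arms,
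\begin{align*}
\Gamma_{a,T}\sqrt{n_{a,T}}\;\Bias_{a,T}&=-2(1-\pi_{a,T})\sigma_a^2+O(e_T),\\
\Gamma_{a,T}\,\E[Z_{a,T}]&=-(1-\pi_{a,T})\sigma_a+O(e_T).
\end{align*}
\end{theorem}

On a fixed instance the suboptimal arms have $n_{a,T}=O(f_T^2)=o(T)$. Thus $\pi_{a,T}\to\one\{a\in\mathcal O\}/|\mathcal O|$, and \eqref{eq:wcl} follows. Under \texttt{KL-UCB} we have $\Gamma_{a,T}\sqrt{n_{a,T}}=f_T^2/(\logit\lambda_T-\logit\mu_a)$. A suboptimal arm $j$ of a fixed instance therefore has
\[
\Bias_{j,T}\sim-\sigma_j^2\,\frac{\logit\mu^\star-\logit\mu_j}{\log T}.
\]

The requirement $\beta>1/2$ cannot be weakened to $\beta\ge1/2$.

\begin{proposition}\label{prop:sharp}
Run \texttt{UCB}-f on two standard normal arms with $f_t=\sqrt{2\beta\log t}$ and $0<\beta\le1/2$. Then $f_T\sqrt{n_{1,T}}\,\Bias_{1,T}\to-\infty$.
\end{proposition}

For two identical arms of unit variance and $f_t=\sqrt{\rho\log t}$, \citet{cl} conjectured that $\sqrt{T/2}\,\Bias_{1,T}\sim-1/f_T$. For normal rewards, \citet{wcl} obtain this when $\rho>2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} show that, for normal rewards, it holds exactly when $\rho>1$.

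\subsection{The \texttt{UCB} case}

\begin{corollary}\label{cor:gaps}
Consider \texttt{UCB}-f under Condition~\ref{c:expl}, and a sequence of instances with $\Delta_a\sqrt T/f_T\to d_a\in[0,\infty]$ for each $a$. Let $u>0$ solve $\sum_b(u+d_b)^{-2}=1$. Then
\[
\lim_{T\to\infty}\frac{f_T\sqrt{n_{a,T}}\,\Bias_{a,T}}{2\sigma_a^2}
=\lim_{T\to\infty}\frac{f_T\,\E[Z_{a,T}]}{\sigma_a}
=-1+\frac{(u+d_a)^{-3}}{\sum_b(u+d_b)^{-3}} .
\]
\end{corollary}

\begin{proof}
With $u_T=(\lambda_T-\mu^\star)\sqrt T/f_T$ we have $n_{a,T}/T=(u_T+\Delta_a\sqrt T/f_T)^{-2}$. These shares sum to one, so $u_T\in[1,\sqrt K]$ and $u_T\to u$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The case in which every $d_a$ is $0$ or $\infty$ contains the conjecture in Remark~2 of \citet{wcl}. Finite positive $d_a$ give the constants left open there.

When one arm takes almost the whole budget, $1-\pi_{a,T}$ can be far smaller than $e_T$. For Gaussian rewards the formula remains accurate on this smaller scale.

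\begin{theorem}\label{thm:gauss}
Consider \texttt{UCB}-f under Condition~\ref{c:expl}. Uniformly over Gaussian instances and over arms,
\begin{align*}
\Bias_{a,T}&=-\frac{2(1-\pi_{a,T})\sigma_a^2}{f_T\sqrt{n_{a,T}}}\bigl(1+O(e_T)\bigr)+O(T^{-\gamma}),\\
\E[Z_{a,T}]&=-\frac{(1-\pi_{a,T})\sigma_a}{f_T}\bigl(1+O(e_T)\bigr)+O(T^{-\gamma}).
\end{align*}
\end{theorem}

\section{Implications for statistical inference}

\subsection{The scale of bias for a unique optimal arm}

For a uniquely optimal arm and $1<\gamma<\beta$, Proposition~2 of \citet{wcl} bounds the bias by $O(f_TT^{-3/2}+T^{-\gamma})$ and the expected $Z$-statistic by $O(f_T/T)$. The next result gives the exact asymptotics in the Gaussian case.

\begin{theorem}\label{thm:unique}
Fix a Gaussian instance with common variance $\sigma^2$ and a unique optimal arm $i$. Run \texttt{UCB}-f with $f_t=\sigma\sqrt{2\beta\log t}$, where $\beta>1/2$. Put
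\[
\Delta=\min_{j\ne i}\Delta_j,\qquad H=\sum_{j\ne i}\Delta_j^{-3},\qquad
\chi_T=\phi\Bigl(\frac{f_T+\Delta}{\sigma}\Bigr)\asymp T^{-\beta}e^{-\Delta f_T/\sigma^2}.
\]
Then
\[
\Bias_{i,T}\sim-\Bigl(\frac{2\sigma^2Hf_T^2}{T^2}+\sigma\chi_T\Bigr),\qquad
\E[Z_{i,T}]\sim-\Bigl(\frac{\sigma Hf_T^2}{T^{3/2}}+\chi_T\Bigr).
\]
\end{theorem}

In each sum the first term comes from ordinary fluctuations of the allocation. The second comes from a first reward so poor that the best arm is never pulled again. For the sample mean, the first term dominates when $\beta\ge2$ and the second when $\beta<2$. For the $Z$-statistic, the first dominates when $\beta\ge3/2$ and the second when $\beta<3/2$.

\subsection{A correction computable from the data}

A correction based on \eqref{eq:wcl} requires the set $\mathcal O$, which cannot be estimated uniformly well near a tie. The weights $\pi_{a,T}$ can be read off the counts. Write $N_a=N_a(T)$, let $\hat\sigma_a^2=N_a^{-1}\sum_{l\le N_a}(X_{a,l}-\bar X_a(N_a))^2$, and set
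\[
\hat\pi_a=\frac{N_a^{3/2}}{\sum_bN_b^{3/2}},\qquad
\hat\mu_a=\bar X_a(N_a)+\frac{2(1-\hat\pi_a)\hat\sigma_a^2}{f_T\sqrt{N_a}} .
\]

\begin{corollary}\label{cor:debias}
For \texttt{UCB}-f under Condition~\ref{c:expl}, $f_T\sqrt{n_{a,T}}\,|\E\hat\mu_a-\mu_a|=O(e_T)$ uniformly over instances and arms.
\end{corollary}

\section{Proof}

\subsection{Preliminaries}\label{sec:prelim}

We drop the subscript $T$ from $f_T,\lambda_T,n_{a,T},\Gamma_{a,T},\pi_{a,T}$, and write $N_a=N_a(T)$. Fix an optimal arm $i$, and a compact interval $J'\subset\X^\circ$ that contains $J$ in its interior. Every level used below lies in $J'$ when $T$ is large.

Condition~\ref{c:expl} gives $c\log T\le f^2\le CT^\theta$ and
\begin{equation}\label{eq:sched}
\sqrt{t/T}\le(f_t/f)^{1/\theta}\le f_t/f\le1,\qquad t_0\le t\le T .
\end{equation}
By Condition~\ref{c:smooth}, $D(\mu_a,\ell)\asymp\ell-\mu_a$ for $\mu_a<\ell\in J'$. The function $\ell\mapsto\sum_af^2/D(\mu_a,\ell)^2$ is continuous and strictly decreasing for $\ell>\mu^\star$. It diverges at $\mu^\star$ and is $O(f^2)=o(T)$ at $\max J'$. The fluid system thus has a unique solution, and
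\begin{equation}\label{eq:fluid}
\lambda-\mu_a\asymp\frac f{\sqrt{n_a}},\qquad n_a\ge cf^2,\qquad n_i=\max_an_a\ge\frac TK,\qquad p_a\asymp w_a\asymp1 .
\end{equation}

Put $Q_a(k,\ell)=\sqrt k\,D(\bar X_a(k),\ell)$. For $\ell\le\ell'$ in $J'$, Condition~\ref{c:smooth} gives
\begin{gather}
I_t(\bar X_a(k),k)\ge\ell\iff Q_a(k,\ell)\le f_t,\label{eq:Q1}\\
c\sqrt k\,(\ell'-\ell)\le Q_a(k,\ell')-Q_a(k,\ell)\le C\sqrt k\,(\ell'-\ell).\label{eq:Q2}
\end{gather}
The equivalence \eqref{eq:Q1} also holds with both inequalities strict. Let $M_t$ be the largest index in round $t>K$. We say that arm $a$ is \emph{pulled at count $k$} in round $t$ if $A_t=a$ and $N_a(t-1)=k$.

Define
\[
V_t=\max_a\max_{1\le k\le t}\max\Bigl\{\frac{|S_a(k)|}{\sqrt k},\,|Q_a(k,\mu_a)|\Bigr\},\qquad V=V_T .
\]
Let $\mathcal H_a(x)$ be the event that $Q_a(k,\mu_a)\le f_t$ for all integers $t\ge x$ and $1\le k\le t$. On $\mathcal H_i(x)$ we have $M_t\ge\mu^\star$ for all $t\ge x$.

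Extend $S_a$ to real arguments by linear interpolation, and put $W_a(k)=S_a(k)/\sqrt{n_a}$. For a large constant $C_0$, let
\[
L=C_0\sqrt{\log f},\qquad \delta=L^2/f^2=O(e_T/f).
\]
The \emph{good event} $\G$ is the event that $V\le L$, that $\mathcal H_i(\min_an_a/4)$ holds, and that
\begin{equation}\label{eq:mod}
|W_a(k)-W_a(k')|\le L\sqrt{|k-k'|/n_a+f^{-2}}\qquad\text{for all $a$ and all real }k,k'\in[0,2n_a].
\end{equation}
The next three lemmas are proved in the appendices.

\begin{lemma}\label{lem:conc}
For $\epsilon\in(0,1)$, $t\ge1$ and $z>0$,
\begin{equation}\label{eq:peel}
\PP(V_t>z)\le C_\epsilon\log(2t)\,e^{-(1-\epsilon)z^2/(2\nu^2)} .
\end{equation}
In particular $\|V\|_p\le C_pL$ for every finite $p$. If $C_0$ is large enough, then for every $0<\gamma'<\beta$ and $x\ge1$,
\[
\PP(\mathcal H_a(x)^c)\le C_{\gamma'}x^{-\gamma'},\qquad \PP(\G^c)\le C_{\gamma'}(f^{-4}+f^{-2\gamma'}).
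\]
These bounds need only $\beta>0$.
\end{lemma}

\begin{lemma}\label{lem:tails}
There is a constant $B\ge1$ with the following property. For every $0<\gamma'<\beta$ there are $\kappa,c,C>0$ such that, for all arms,
\[
\PP(N_a<\kappa n_a)\le CT^{-\gamma'}e^{-cf^2},\qquad
\PP(N_a>x)\le Cx^{-\gamma'}\quad(x\ge Bn_a).
\]
\end{lemma}

For $v\in\mathbb R^K$ define the linear forms
\[
\mathcal L_a(v)=\frac{2v_a}{\Gamma_a}-\frac{\pi_a}{n_a}\sum_b\frac{2n_bv_b}{\Gamma_b}.
\]
They satisfy $\sum_an_a\mathcal L_a=0$. Their coefficients are $O(1/f)$, because $\pi_an_b/n_a\le C\sqrt{n_a}\,n_b/T^{3/2}\le C$. Write $W_a$ without an argument for $W_a(N_a)$, and put $W=(W_a)_{a\in[K]}$ and $\xi_a=N_a/n_a-1$.

\begin{lemma}[Pathwise expansion of the counts]\label{lem:lin}
On $\G$, for every arm,
\[
|\xi_a|\le CL/f,\qquad|\xi_a-\mathcal L_a(W)|\le C\delta .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

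For $s\in\{1/2,1\}$ let $F_{a,s}=\E[(n_a/N_a)^sW_a]$. Then $F_{a,1/2}=\sigma_a\E[Z_{a,T}]$ and $F_{a,1}=\sqrt{n_a}\,\Bias_{a,T}$. Since $\Gamma_a\asymp f$, it suffices to show that
\begin{equation}\label{eq:goal}
F_{a,s}=-\frac{2s(1-\pi_a)\sigma_a^2}{\Gamma_a}+O(e_T/f).
\end{equation}

\paragraph{The complement of the good event.}
If $\|\zeta\|_p\le C_pL$ for every finite $p$, then
\begin{equation}\label{eq:bad}
\E\bigl[|\zeta|\bigl(1+\sqrt{n_a/N_a}\bigr);\G^c\bigr]=O(e_T/f).
\end{equation}
To see this, take $\gamma'\in(\gamma,\beta)$ and split according to whether $N_a\ge\kappa n_a$. By H\"older's inequality and Lemmas~\ref{lem:conc} and~\ref{lem:tails}, the two parts are at most
\[
CL(f^{-4}+f^{-2\gamma'})^{1-1/p}\qquad\text{and}\qquad CL\sqrt T\,(T^{-\gamma'}e^{-cf^2})^{1-1/p}.
\]
Both are $O(e_T/f)$ for large fixed $p$. For the second part we use $\gamma'>1/2$.

\paragraph{Covariances.}
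Let $\widehat N_a=\min\{N_a,\lfloor2n_a\rfloor\}$ and $\widehat W_a=W_a(\widehat N_a)$, so that
\[
\sqrt{n_a}\,\widehat W_a=\sum_{t\le T}\one\{A_t=a,\ N_a(t-1)<\lfloor2n_a\rfloor\}\,(X_{a,N_a(t-1)+1}-\mu_a).
\]
These are martingale sums, and in each round at most one of them moves. Hence
\[
\E\widehat W_a=0,\qquad \E[\widehat W_a\widehat W_b]=\one\{a=b\}\,\sigma_a^2\,\E\widehat N_a/n_a .
\]
Doob's inequality on $[0,2n_a]$ gives $\|\widehat W_a\|_p\le C_p$. By Lemma~\ref{lem:lin}, $\widehat W_a=W_a$ on $\G$, and $\E\widehat N_a/n_a=1+O(L/f+\PP(\G^c))$. Together with \eqref{eq:bad}, this gives
\begin{equation}\label{eq:cov}
\E[W_aW_b;\G]=\one\{a=b\}\sigma_a^2+O(e_T),\qquad \E[|W_a|;\G]\le C .
\end{equation}

\paragraph{Conclusion.}
We have $|(n_a/N_a)^sW_a|\le V(n_a/N_a)^{s-1/2}$. Subtract $\E\widehat W_a=0$ from $F_{a,s}$, and apply \eqref{eq:bad} and then Lemma~\ref{lem:lin}:
\begin{align*}
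F_{a,s}&=\E\bigl[\{(1+\xi_a)^{-s}-1\}W_a;\G\bigr]+O(e_T/f)\\
&=-s\,\E[\mathcal L_a(W)W_a;\G]+O(e_T/f).
\end{align*}
The coefficient of $v_a$ in $\mathcal L_a(v)$ is $2(1-\pi_a)/\Gamma_a$, and all its coefficients are $O(1/f)$. So \eqref{eq:cov} yields \eqref{eq:goal}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:debias}]
By Theorem~\ref{thm:main}, it suffices to show that
\[
\E\bigl[\sqrt{n_a/N_a}\,(1-\hat\pi_a)\hat\sigma_a^2\bigr]=(1-\pi_a)\sigma_a^2+O(e_T).
\]
We have $\hat\sigma_a^2\le\sup_kk^{-1}\sum_{l\le k}(X_{a,l}-\mu_a)^2$. This supremum has bounded moments of every order, by Doob's inequality for reverse martingales. Thus \eqref{eq:bad} disposes of $\G^c$. On $\G$, Lemma~\ref{lem:lin} gives $\sqrt{n_a/N_a}\,(1-\hat\pi_a)=1-\pi_a+O(L/f)$ and
\[
|\hat\sigma_a^2-\sigma_a^2|\le\frac2{n_a}\max_{k\le2n_a}\Bigl|\sum_{l\le k}\{(X_{a,l}-\mu_a)^2-\sigma_a^2\}\Bigr|+\frac{2L^2}{n_a}.
\]
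The right side has mean $O(1/f)$, by Doob's inequality and $n_a\ge cf^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

The following identity converts a covariance with the best arm's reward sum into covariances with the much shorter sums of the other arms.

\begin{lemma}\label{lem:shift}
Under \texttt{UCB}-f with Gaussian rewards, every function $\Psi$ of $(N_1,\dots,N_K)$ satisfies
\[
\sum_b\sigma_b^{-2}\,\E[\Psi\,S_b(N_b)]=0 .
\]
\end{lemma}

\begin{proof}
Adding $z$ to every reward adds $z$ to every index, so it leaves the counts unchanged. Writing the mean of $\Psi$ under the shifted instance through the likelihood ratio of the observed data, we get
\[
\E\Bigl[\Psi\exp\Bigl\{\sum_b\frac{zS_b(N_b)-z^2N_b/2}{\sigma_b^2}\Bigr\}\Bigr]=\E\Psi,\qquad z\in\mathbb R .
\]
Differentiate at $z=0$. This is justified because $\Psi$ is bounded and only finitely many Gaussian rewards are involved.
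\end{proof}

If $a\ne i$, then $\pi_a\le1/2$ and Theorem~\ref{thm:main} already gives the claim. For arm $i$, put
\[
m=T-n_i,\qquad U=T-N_i,\qquad B'=KB .
\]
Then $1-\pi_i\asymp(m/T)^{3/2}$. Theorem~\ref{thm:main} again suffices unless $m<T/(4B')$, which we now assume.

Let $g=(n_i/N_i)^s-1$. Wald's identity gives $\E W_i=0$, so $F_{i,s}=\E[gW_i]$. Lemma~\ref{lem:shift} with $\Psi=g\one\{U\le T/2\}$ gives
\begin{equation}\label{eq:transfer}
F_{i,s}=-\sum_{b\ne i}\frac{\sigma_i^2}{\sigma_b^2}\sqrt{\frac{n_b}{n_i}}\;\E[gW_b;U\le T/2]+\E[gW_i;U>T/2].
\end{equation}

On $\G$ we have $U\le2m\le B'm$. Apply Lemma~\ref{lem:lin} to the arms $b\ne i$, and use $\sum_an_a\xi_a=0=\sum_an_a\mathcal L_a$. On $\G$ this gives $|\xi_i|\le CmL/(Tf)$ and $\xi_i=\mathcal L_i(W)+O(\delta m/T)$, and hence
\[
g=-s\mathcal L_i(W)+O(\delta m/T).
\]
The coefficients of $\mathcal L_i$ are $2(1-\pi_i)/f$ and $-2\pi_in_b/(fn_i)$ for $b\ne i$. All are $O(m/(Tf))$. By \eqref{eq:cov},
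\[
\E[gW_b;\G]=\frac{2s\pi_in_b\sigma_b^2}{fn_i}+O\Bigl(\frac{me_T}{Tf}\Bigr),\qquad b\ne i .
\]
Since $\pi_i\sum_{b\ne i}(n_b/n_i)^{3/2}=1-\pi_i$, the contribution of $\G$ to \eqref{eq:transfer} is $-2s\sigma_i^2(1-\pi_i)f^{-1}(1+O(e_T))$.

Let $V'=\max_{b\ne i}\max_{k\le T}|S_b(k)|/\sqrt k\le V$. On $\{U\le T/2\}$,
\[
|g|\le C(U+m)/T,\qquad \sqrt{n_b/n_i}\,|W_b|\le CV'\sqrt{U/T}.
\]
By \eqref{eq:bad}, the event $\G^c\cap\{U\le B'm\}$ contributes $O((m/T)^{3/2}e_T/f)$. We have shown that
\begin{equation}\label{eq:decomp}
\begin{split}
F_{i,s}&=-\frac{2s\sigma_i^2(1-\pi_i)}f\bigl(1+O(e_T)\bigr)+O(\mathcal R)+\E[gW_i;U>T/2],\\
\mathcal R&=\E\bigl[V'(U/T)^{3/2};U>B'm\bigr].
\end{split}
\end{equation}

If $U>x\ge B'm$, then some $b\ne i$ has $N_b>x/K\ge Bn_b$. Lemma~\ref{lem:tails}, used with a slightly larger exponent, and H\"older's inequality give, for every $0<\gamma'<\beta$,
\begin{equation}\label{eq:VU}
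\E[1+V;U>x]\le CLx^{-\gamma'},\qquad x\ge B'm .
\end{equation}
Take $\gamma'\in(\gamma,\beta)\setminus\{3/2\}$ and sum over the dyadic scales $x=2^hB'm\le T$, $h\ge0$. Since $m\ge cf^2$,
\begin{equation}\label{eq:R}
\mathcal R\le CL\bigl\{(m/T)^{3/2}m^{-\gamma'}+T^{-\gamma'}\bigr\}\le C(1-\pi_i)e_T/f+CT^{-\gamma}.
\end{equation}
Finally, on $\{U>T/2\}$ we have $N_i<n_i$, so
\begin{equation}\label{eq:low}
n_i^{1/2-s}|gW_i|\le\frac{|S_i(N_i)|}{N_i^s}\le VN_i^{1/2-s}.
\end{equation}
By \eqref{eq:VU}, the last term of \eqref{eq:decomp} is $O(n_i^{s-1/2}T^{-\gamma})$. Dividing \eqref{eq:decomp} by $\sqrt{n_i}$ when $s=1$, and by $\sigma_i$ when $s=1/2$, proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

By scaling, assume $\sigma=\nu=1$, and write $\chi=\chi_T=T^{-\beta+o(1)}$. Here $n_i\sim T$ and $n_j\sim f^2/\Delta_j^2$ for $j\ne i$. Thus $m\asymp f^2$ and $1-\pi_i\sim Hf^3/T^{3/2}$, so the first term of \eqref{eq:decomp} gives the terms containing $H$. It remains to evaluate the other two terms.

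By \eqref{eq:peel}, we can choose $C_1$ so that $\mathcal V=\{V\le C_1f\}$ has $\PP(\mathcal V^c)\le T^{-2\beta-8}$. By Cauchy--Schwarz, $\mathcal V^c$ contributes $o(\chi)$ to each expectation below.

Let $Y=X_{i,1}-\mu_i$. For $z\ge1$ define
\[
\mathcal E_1(z)=\{Y\le-z-\Delta\},\qquad
\mathcal E_2(z)=\bigl\{S_i(k)/\sqrt k\le-z-0.9\Delta\sqrt k\text{ for some integer }k\ge2\bigr\}.
\]
Gaussian tail bounds, a union bound over $k$, and $0.9\sqrt2>5/4$ give
\begin{equation}\label{eq:E}
\PP(\mathcal E_1(z))\le\phi(z+\Delta)/z,\qquad \PP(\mathcal E_2(z))\le Ce^{-\Delta z/4}\phi(z+\Delta).
\end{equation}
On $\mathcal V$, a suboptimal arm with count at least $f^7$ has index at most $\mu^\star-\Delta+f^{-2}$. Comparing with the index of arm $i$ gives the following observation.
\begin{quote}
$(\ast)$ On $\mathcal V$, if a suboptimal arm is pulled in round $t\le T$ at a count of at least $f^7$, then $\mathcal E_1(z)\cup\mathcal E_2(z)$ occurs for every $1\le z\le f_t-f^{-2}$.
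\end{quote}

\paragraph{Starvation of the best arm.}
Let $\mathcal A=\{N_i\le\sqrt T\}$ and $P_0=\PP(\mathcal E_1(f))\sim\chi/f$. On $\mathcal A$, some suboptimal arm receives at least $\sqrt T/K$ of the last $\lceil2\sqrt T\rceil$ pulls. Apply $(\ast)$ to its last pull, with $z=f-2f^{-2}$. Since $\PP(\mathcal E_1(z))\sim P_0$ and $\PP(\mathcal E_2(z))=o(P_0)$, we get $\PP(\mathcal A)\le(1+o(1))P_0$.

Conversely, take an arm $j$ with $\Delta_j=\Delta$, and let
\[
\mathcal B=\bigl\{S_j(k)/k+f_t/\sqrt k>f_t-f\ \text{ for all }K<t\le T\text{ and }1\le k\le t\bigr\}.
\]
For fixed $x$, the inequalities with $t\ge x$ hold almost surely on $\mathcal H_j(x)$. The finitely many others hold with probability tending to one, because $f\to\infty$. Letting $x\to\infty$ and using Lemma~\ref{lem:conc}, we obtain $\PP(\mathcal B)\to1$.

The event $\mathcal B$ is independent of $Y$. On $\mathcal A_0=\mathcal B\cap\mathcal E_1(f)$, the index of arm $i$ at count one is at most $\mu_j+f_t-f$, which is below the index of arm $j$. Hence $N_i=1$ on $\mathcal A_0$, and $\PP(\mathcal A\setminus\mathcal A_0)=o(P_0)$.

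On $\mathcal A_0$ we have $n_i^{1/2-s}gW_i=(1-n_i^{-s})Y$, and $\E[Y;\mathcal A_0]=-\PP(\mathcal B)\chi$. On $(\mathcal A\setminus\mathcal A_0)\cap\mathcal V$, the left side of \eqref{eq:low} is at most $C_1f$. Therefore
\begin{equation}\label{eq:starve}
n_i^{1/2-s}\,\E[gW_i;\mathcal A]=-(1+o(1))\chi .
\end{equation}

\paragraph{The sample mean.}
Take $s=1$ and $\max\{1/2,\beta-1/4\}<\gamma<\beta$, and divide \eqref{eq:decomp} by $\sqrt{n_i}$. By \eqref{eq:R}, the term $\mathcal R$ contributes $o(f^2T^{-2})+O(T^{-1/2-\gamma})$. By \eqref{eq:VU} and \eqref{eq:low}, the event $\{\sqrt T<N_i<T/2\}$ contributes $O(T^{-1/4-\gamma})$. Both powers of $T$ are $o(\chi)$. With \eqref{eq:starve}, this proves the first formula.

\paragraph{The $Z$-statistic.}
Take $s=1/2$ and put
\[
V''=1+\max\Bigl\{V',\ \max_{k\le T}|S_i(k)-Y|/\sqrt k\Bigr\}\le1+2V .
\]
This variable is independent of $Y$. On $\mathcal V\cap\{\sqrt T<N_i<T/2\}$, \eqref{eq:low} gives $|gW_i|\le V''$. In view of \eqref{eq:decomp} and \eqref{eq:starve}, it suffices to prove that
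\begin{equation}\label{eq:sum}
\sum_x(x/T)^{3/2}\,\E[V'';\{U>x\}\cap\mathcal V]=o(f^2T^{-3/2}+\chi),
\end{equation}
where $x$ runs over the scales $2^hB'm\le T$.

For $x\le f^8$ we use \eqref{eq:VU}. If $\beta\ge3/2$, the choice $\gamma'=1.4$ bounds the sum of these terms by $CLf^{0.8}T^{-3/2}=o(f^2T^{-3/2})$. If $\beta<3/2$, their sum is at most $T^{-3/2+o(1)}=o(\chi)$.

For $x>f^8$, the event $\{U>x\}$ forces a suboptimal pull at count $\lfloor x/K\rfloor$, in a round $t\ge x/K$. So $(\ast)$ applies with $z=f_x-C/f_x$. On $\mathcal E_1(z)$ we use the independence of $V''$ and $Y$. On $\mathcal E_2(z)\cap\mathcal V$ we use $V''\le Cf$. By \eqref{eq:E},
\[
\E[V'';\{U>x\}\cap\mathcal V]\le C\phi(f_x+\Delta)\,\omega_x,\qquad \omega_x=L/f_x+fe^{-\Delta f_x/4}\le Cf .
\]
If $\beta\ge3/2$, then $x^{3/2}\phi(f_x+\Delta)\le e^{-\Delta f_x}$, which has a bounded sum over dyadic scales. The total is then $O(fT^{-3/2})$.

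If $\beta<3/2$, the inequality $f-f_x\le2\beta\log(T/x)/f$ gives
\[
(x/T)^{3/2}\phi(f_x+\Delta)=\chi\,(x/T)^{3/2-\beta}e^{\Delta(f-f_x)}\le\chi\,(x/T)^c .
\]
The scales $x<\sqrt T$ contribute $O(fT^{-c/2}\chi)$. On the remaining scales $f_x\ge f/\sqrt2$, so $\omega_x\to0$ uniformly and they contribute $o(\chi)$. This proves \eqref{eq:sum}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We use a monotonicity argument of the kind in \citet{nie} and \citet{shin}. The count $N_1$ is nondecreasing in each $X_{1,l}$. Indeed, compare two runs that differ only in that this reward is raised in the second. Whenever their counts agree, arm 2 has the same index in both runs, and the index of arm 1 is at least as large in the second. So the count of arm 1 in the first run never overtakes its count in the second.

The event $\{N_1\ge l\}$ does not depend on $X_{1,l}$. Conditioning on all other rewards, we see that every term of
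\[
\Bias_{1,T}=\sum_{l\le T}\E\bigl[X_{1,l}\one\{N_1\ge l\}/N_1\bigr]
\]
is nonpositive. In the term $l=1$, write $1/N_1=\frac12\one\{N_1=1\}+\min\{1/N_1,1/2\}$. The second summand is nonincreasing in $X_{1,1}$, so
\[
\Bias_{1,T}\le\tfrac12\E[X_{1,1};N_1=1].
\]
Up to a null set, $\{N_1=1\}=\{X_{1,1}<\zeta\}$, where
\[
\zeta=\min_{3\le t\le T}\bigl\{\bar X_2(t-2)+f_t/\sqrt{t-2}-f_t\bigr\}
\]
is independent of $X_{1,1}$. Hence $\Bias_{1,T}\le-\frac12\E\phi(\zeta)$.

The argument given for $\mathcal B$ needs only $\beta>0$, and it shows that $\PP(\zeta\ge-f)\to1$. The term $t=T$ shows that $\PP(\zeta\le0)\to1$. Thus
\[
\Bias_{1,T}\le-(\tfrac12-o(1))\phi(f)\le-cT^{-\beta}.
\]
Since $n_1=T/2$, $\beta\le1/2$ and $f\to\infty$, the claim follows. \qed

\section{Concluding Remarks}

The number of optimal arms enters the bias only as a limiting value of the weight $\pi_{a,T}$. This weight varies smoothly with the gaps and can be estimated from the counts. The resulting formula fails when starvation of an arm becomes too likely. For the Gaussian sample mean this happens at $\beta\le1/2$ for two tied arms and at $\beta<2$ for a uniquely optimal arm.

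Several questions remain. Theorem~\ref{thm:main} treats divergence indices, so it does not replace the conditional theorem of \citet{wcl} for indices of other forms. We do not claim that the rate $e_T$ is optimal, or that $\beta>1/2$ is necessary for the $Z$-statistic alone. Theorems~\ref{thm:gauss} and~\ref{thm:unique} rely on a Gaussian identity, and the exact bias of the best arm under other rewards is open.

\begin{thebibliography}{99}

\bibitem[Chen and Lu(2025)]{cl}
Y.~Chen and J.~Lu. A characterization of sample adaptivity in UCB data. arXiv:2503.04855, 2025.

\bibitem[Coad and Woodroofe(1998)]{cw}
D.~S. Coad and M.~B. Woodroofe. Approximate bias calculations for sequentially designed experiments. \emph{Sequential Analysis}, 17(1):1--31, 1998.

\bibitem[Fan and Glynn(2021)]{fg}
L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\bibitem[Garivier and Capp\'e(2011)]{gc}
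A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{Conference on Learning Theory}, 2011.

\bibitem[Han et~al.(2024)]{hkz}
Q.~Han, K.~Khamaru, and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.

\bibitem[Kalvit and Zeevi(2021)]{kz}
A.~Kalvit and A.~Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Lai and Robbins(1985)]{lr}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Nie et~al.(2018)]{nie}
X.~Nie, X.~Tian, J.~Taylor, and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. In \emph{Artificial Intelligence and Statistics}, 2018.

\bibitem[Shin et~al.(2019)]{shin}
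J.~Shin, A.~Ramdas, and A.~Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Wang et~al.(2026)]{wcl}
L.~Wang, Y.~Chen, and J.~Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:conc} and~\ref{lem:tails}}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The first bound is the standard peeling argument, as in \citet{gc}. Ville's inequality for the exponential martingales of arm $a$ gives
\[
\PP(\exists k\ge h:\bar X_a(k)\le x)\le e^{-h\psi_a^*(x)},\qquad x<\mu_a,
\]
and the corresponding bound above $\mu_a$. Since $\psi_a^*$ is monotone on each side of $\mu_a$,
\[
\PP\bigl(\exists k\ge h:\psi_a^*(\bar X_a(k))>y\bigr)\le2e^{-hy}.
\]
Both $S_a(k)^2/k$ and $Q_a(k,\mu_a)^2$ are at most $2\nu^2k\,\psi_a^*(\bar X_a(k))$. Covering $[1,t]$ by $O_\epsilon(\log 2t)$ blocks $[h,h/(1-\epsilon))$ proves \eqref{eq:peel}. Since $\log T\le Cf^2$, it follows that $\|V\|_p\le C_pL$, and that $\PP(V>L)\le f^{-4}$ for large $C_0$.

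Choose $\beta'<\beta$ and $\epsilon$ with $(1-\epsilon)\beta'>\gamma'$. For large $x$, a violation of $\mathcal H_a(x)$ at a time in $[2^hx,2^{h+1}x)$ implies
\[
V_{2^{h+1}x}>\nu\sqrt{2\beta'\log(2^hx)} .
\]
By \eqref{eq:peel} this has probability at most $C(2^hx)^{-\gamma'}$. Summing over $h\ge0$ bounds $\PP(\mathcal H_a(x)^c)$. At $x=\min_an_a/4\ge cf^2$, the bound is $Cf^{-2\gamma'}$.

For \eqref{eq:mod}, cover $[0,2n_a]$ by a grid of mesh $h=\lceil n_a/f^2\rceil\le Cn_a/f^2$ starting at zero. It has $O(f^2)$ points. Let $c_1>0$ be a small constant. Require that $|S_a(v)-S_a(u)|\le c_1L\sqrt{v-u}$ for all grid points $u<v$, and that $\max_{u\le k\le u+h}|S_a(k)-S_a(u)|\le c_1L\sqrt h$ for every grid point $u$. These requirements imply
\[
|S_a(k)-S_a(k')|\le3c_1L\sqrt{|k-k'|+h},
\]
and hence \eqref{eq:mod} if $c_1$ is small enough. By the sub-Gaussian maximal inequality, they fail with probability at most $Cf^4e^{-c_1^2L^2/(2\nu^2)}$. This is at most $f^{-4}$ for large $C_0$.
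\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Choose $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^3\beta>\gamma'$. By \eqref{eq:peel},
\begin{equation}\label{eq:Vf}
\PP\bigl(V>(1-2\epsilon)f\bigr)\le C\log(2T)\,e^{-(1-2\epsilon)^3f^2/(2\nu^2)}\le CT^{-\gamma'}e^{-cf^2}.
\end{equation}

\emph{Lower tail.} Suppose $V\le(1-2\epsilon)f$. By the pigeonhole principle, some arm $b$ is pulled in a round $t\in[(1-\epsilon)T,T]$ at a count $k_b\ge\epsilon T/(2K)$. Put $\ell=\mu^\star+C_2f/\sqrt T$. If $C_2$ is large, \eqref{eq:Q2} gives
\[
Q_b(k_b,\ell)\ge-f+cC_2f\sqrt{k_b/T}>f ,
\]
so $M_t<\ell$. By \eqref{eq:fluid}, $\ell-\mu_a\le Cf/\sqrt{n_a}$. The count $k=N_a(t-1)$ therefore satisfies
\[
(1-\epsilon)f\le f_t<Q_a(k,\ell)\le(1-2\epsilon)f+Cf\sqrt{k/n_a}.
\]
Thus $N_a\ge k\ge\kappa n_a$ for a constant $\kappa>0$, and \eqref{eq:Vf} proves the first bound.

\emph{Upper tail.} We may assume $x\le T$. If $N_a>x$, then arm $a$ is pulled at count $k=\lfloor x\rfloor$ in a round $t\in(k,T]$. On $\mathcal H_i(k)$ this forces $Q_a(k,\mu^\star)\le f$. By \eqref{eq:fluid} and \eqref{eq:Q2},
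\[
-V+cf\sqrt{k/n_a}\le Q_a(k,\lambda)\le f+Cf\sqrt{k/T}\le Cf .
\]
If $x\ge Bn_a$ and $B$ is large, this implies $V>f$. Hence
\[
\PP(N_a>x)\le\PP(\mathcal H_i(k)^c)+\PP(V>f)\le Cx^{-\gamma'}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:lin}}

The argument is deterministic and takes place on $\G$. We construct an allocation $q$ that solves the desired linear equation exactly, and then show that the algorithm follows it to relative accuracy $O(\delta)$.

\paragraph{Step 1: a self-consistent allocation.}
By \eqref{eq:mod} with $k'=0$, we have $|W_a(k)|\le2L$ on $[0,2n_a]$. The continuous map
\[
q\longmapsto\Bigl(n_a\bigl\{1+\mathcal L_a(W_1(q_1),\dots,W_K(q_K))\bigr\}\Bigr)_{a\in[K]}
\]
therefore sends $\prod_a[n_a/2,2n_a]$ into itself. By Brouwer's theorem it has a fixed point $q$. This point satisfies $\sum_aq_a=T$ and $|q_a/n_a-1|\le CL/f$. Put
\[
y=\frac{\sum_bn_bp_bW_b(q_b)}{\sum_bw_bn_b^{3/2}}=O\Bigl(\frac L{\sqrt T}\Bigr),\qquad \Lambda=\lambda+y .
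\]
By \eqref{eq:fluid}, $\Lambda-\mu_a\asymp f/\sqrt{n_a}$ for every arm. The fixed-point equation reads
\begin{equation}\label{eq:fp}
\frac f2\Bigl(\frac{q_a}{n_a}-1\Bigr)=p_aW_a(q_a)-w_a\sqrt{n_a}\,y .
\end{equation}

\paragraph{Step 2: one estimate for all counts.}
We claim that for each fixed $\eta\in(0,1/4]$, every arm $a$ and every integer $1\le k\le T$,
\begin{equation}\label{eq:profile}
\Bigl|\frac{Q_a(k,\Lambda)}f-r\Bigr|\le\eta|r-1|+C_\eta\delta,\qquad r=\sqrt{k/q_a}.
\end{equation}

First let $k\le\kappa_0n_a$, where $\kappa_0>0$ is a constant. By \eqref{eq:Q2}, $|Q_a(k,\Lambda)|\le L+Cf\sqrt{\kappa_0}$. If $\kappa_0$ is small enough in terms of $\eta$, the left side of \eqref{eq:profile} is at most $\eta/2\le\eta|r-1|$.

Now let $k>\kappa_0n_a$. Then $|\bar X_a(k)-\mu_a|\le L/\sqrt k=O(L/f)$, and Taylor's theorem at $(\mu_a,\lambda)$ gives
\[
Q_a(k,\Lambda)=r\sqrt{q_a/n_a}\,\bigl(f+w_a\sqrt{n_a}\,y\bigr)-p_a\frac{S_a(k)}{\sqrt k}+O(L^2/f).
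\]
By \eqref{eq:fp}, the factor multiplying $r$ equals $f+p_aW_a(q_a)+O(L^2/f)$. Hence
\begin{equation}\label{eq:taylor}
\frac{Q_a(k,\Lambda)}f-r=\frac{p_a}f\Bigl[rW_a(q_a)-\frac{S_a(k)}{\sqrt k}\Bigr]+O\bigl((1+r)\delta\bigr).
\end{equation}
If $k\notin[n_a/2,2n_a]$, then $|r-1|\ge c(1+r)$, while \eqref{eq:taylor} is $O((1+r)L/f)$. So \eqref{eq:profile} holds.

If $k\in[n_a/2,2n_a]$, the bracket equals $W_a(q_a)-W_a(k)+O(L|r-1|+L^2/f)$. By \eqref{eq:mod}, the absolute value of \eqref{eq:taylor} is then at most
\[
C\bigl(\sqrt{\delta|r-1|}+\sqrt\delta\,|r-1|+\delta\bigr)\le\eta|r-1|+C_\eta\delta .
\]
This proves the claim.

\paragraph{Step 3: pulls at large counts occur late.}
Suppose arm $a$ is pulled in round $t\le T$ at a count $k\ge q_a/3$. Then $t\ge n_a/4\ge t_0$, so $M_t\ge\mu^\star$ and $Q_a(k,\mu^\star)\le f_t$. By \eqref{eq:Q2} and \eqref{eq:sched},
\[
Q_a(k,\Lambda)\le f_t+Cf\sqrt{t/T}\le Cf_t .
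\]
On the other hand, \eqref{eq:profile} with $\eta=1/4$ gives $Q_a(k,\Lambda)\ge f/3$. Thus $f_t\ge c_0f$ for a constant $c_0\in(0,1)$. Call a round $t$ \emph{late} if $\max\{t_0,K+1\}\le t\le T$ and $f_t\ge c_0f$. We have shown that every pull of an arm $a$ at a count of at least $q_a/3$ occurs in a late round.

Since $\theta<1$, we can now fix $\eta\in(0,1/4]$ so small that $1-(1-c_0)/(1-\eta)\ge c_0^{1/\theta}$. Let $G(r)=r+\eta|r-1|$. This is an increasing bijection of $\mathbb R$ whose inverse has slopes in $[1/2,2]$. By convexity of $\tau\mapsto\tau^{1/\theta}$,
\begin{equation}\label{eq:convex}
G^{-1}(\tau)=1-\frac{1-\tau}{1-\eta}\ge\tau^{1/\theta},\qquad c_0\le\tau\le1 .
\end{equation}

\paragraph{Step 4: a lower bound on the largest index.}
Let $\Lambda_-=\Lambda-C_-\delta f/\sqrt T$. We claim that $M_t>\Lambda_-$ in every late round, provided the constant $C_-$ is large. In this step $c$ and $C$ do not depend on $C_-$.

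Suppose instead that $M_t\le\Lambda_-$. Write $\tau=f_t/f$, $k_b=N_b(t-1)$ and $r_b=\sqrt{k_b/q_b}$. For every arm $b$, \eqref{eq:Q1}, \eqref{eq:Q2} and \eqref{eq:profile} give
\[
\tau\le\frac{Q_b(k_b,\Lambda_-)}f\le G(r_b)+C\delta-cC_-\delta\sqrt{k_b/T}.
\]
By \eqref{eq:convex},
\[
r_b\ge\tau^{1/\theta}-C\delta+cC_-\delta\sqrt{k_b/T}.
\]
Since $\tau\ge c_0$ and $q_i\ge cT$, this shows in particular that $k_i\ge cT$. Square the inequalities, multiply by $q_b$ and sum, keeping the last term only for $b=i$. With \eqref{eq:sched}, we obtain
\[
t-1=\sum_bk_b\ge T\tau^{2/\theta}+(cC_--C)\delta T\ge t+(cC_--C)\delta T .
\]
This is impossible for large $C_-$. Fix such a value.

\paragraph{Step 5: upper bounds on the counts.}
Suppose arm $a$ is pulled in round $t\le T$ at a count $k\ge q_a/3$. Steps 3 and 4 give $Q_a(k,\Lambda_-)<f_t$. By \eqref{eq:Q2} and \eqref{eq:profile}, with $r=\sqrt{k/q_a}$,
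\begin{equation}\label{eq:pull}
r-\eta|r-1|\le f_t/f+C\delta .
\end{equation}
Since $f_t\le f$, this forces $r\le1+C\delta$. Also $\delta q_a\ge cL^2$, so the final pull can be absorbed into the constant. Hence $N_a\le q_a(1+C\delta)$ for every arm.

\paragraph{Step 6: lower bounds on the counts.}
Both $(N_a)$ and $(q_a)$ sum to $T$. Step 5 therefore gives
\[
N_i\ge q_i-C\delta T\ge q_i(1-C\delta).
\]
Let $u$ be the last round, up to $T$, in which arm $i$ is pulled. This pull occurs at count $N_i-1$, where $r\ge1-C\delta$. So \eqref{eq:pull} gives $f_u/f\ge1-C\delta$.

Let $\Lambda_+=\Lambda+C_+\delta f/\sqrt T$. If $C_+$ is large, \eqref{eq:Q2} and \eqref{eq:profile} give
\[
Q_i(N_i-1,\Lambda_+)/f\ge1-C\delta+cC_+\delta>1 ,
\]
and hence $M_u<\Lambda_+$. Fix such a $C_+$. For every arm $a$, with $r_a=\sqrt{N_a(u-1)/q_a}$,
\[
1-C\delta\le\frac{f_u}f<\frac{Q_a(N_a(u-1),\Lambda_+)}f\le G(r_a)+C\delta .
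\]
Thus $r_a\ge1-C\delta$, and $N_a\ge N_a(u-1)\ge q_a(1-C\delta)$.

\paragraph{Conclusion.}
Steps 5 and 6 give $|N_a-q_a|\le C\delta n_a$ for all arms, and hence $|\xi_a|\le CL/f$. By \eqref{eq:mod},
\[
|W_b(N_b)-W_b(q_b)|\le CL\sqrt\delta=CL^2/f .
\]
The coefficients of $\mathcal L_a$ are $O(1/f)$. Replacing $q$ by $(N_a)$ on both sides of the equation $q_a/n_a-1=\mathcal L_a(W_1(q_1),\dots,W_K(q_K))$ therefore costs $O(\delta)$. This proves the lemma. \qed

\end{document}
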